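# Learning Noise Transition Matrix without Anchor Points: Exact Limits of Total Variation Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

*Total variation (TV) regularization* (Zhang, Niu and Sugiyama, 2021) selects, among the models that fit noisy labels, the one whose predictions are farthest apart on average. Its guarantee assumes anchor points. We determine how far this assumption can be relaxed, for $K\ge3$ classes and clean posteriors that span $\mathbb R^K$. At the population level, the method recovers every invertible transition matrix, up to relabeling, *if and only if* the convex hull of the clean posteriors contains an explicit zonoid and a tie-breaking condition holds.

We apply this to *capped* posteriors, whose hull is the simplex cut by an upper bound on each class probability. Recovery holds when their mean pairwise distance exceeds $1/2$, and also when the classes are exchangeable and the cap exceeds $2/K$. No method can lower either constant. Up to symmetrization and scaling, TV is the only $f$-divergence that attains $2/K$. We also construct problems that TV regularization solves and volume minimization does not, and problems where the reverse holds.

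## 1. Introduction

How ambiguous can the true labels be before spreading the predictions apart stops revealing the noise? Zhang et al. (2021) observed that label noise contracts the total variation distance between class-posteriors, and proposed to undo it by maximizing that distance. They proved consistency when every class has an *anchor point*, an instance that belongs to it with certainty. Their Appendix D leaves the case without anchor points open.

**Background.** Anchor points are the classical route to the transition matrix (Patrini et al., 2017). The standard replacement is the *sufficiently scattered* condition, under which the true matrix has the smallest volume among all matrices that fit the data (Li et al., 2021). This condition is weaker, so the existing guarantees suggest that volume minimization supersedes TV regularization. They also give no reason to prefer TV to other divergences, since noise contracts every $f$-divergence.

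**Methodology.** Without anchor points, a wrong model need not be a contraction of the true one. We replace contraction by an identity. The differences between pairs of clean posteriors define a convex set, which we call the *Gini zonoid*. The deficit of any competing model is proportional to the sum of the signed gaps between this set and the facets of the competitor's simplex.

**Our contribution.** For $K\ge 3$ and clean posteriors that span $\mathbb R^K$, we prove the following.

- A necessary and sufficient condition for the unmodified TV criterion to recover every invertible transition matrix (Theorem 2).
- For capped posteriors, the thresholds $1/2$ and, under exchangeability, $2/K$, with matching lower bounds against all estimators (Theorem 3). With 100 exchangeable classes, a cap of $0.021$ suffices, whereas anchor points require confidence $1$.
- A lower bound for the other $f$-divergences: none attains $2/K$ unless it defines the same regularizer up to scale (Theorem 4).
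- The limits of assumptions on the hull alone. In general the hull must be the whole simplex. For exchangeable classes the critical set is the permutohedron (Theorem 5).

Section 6 shows that neither TV regularization nor volume minimization dominates the other.

## 2. Problem: Recovery without Anchor Points

### 2.1 Class-Conditional Noise

Let $K\ge3$. Let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $e_i$ and center $u=\mathbf 1/K$. Let $\mathcal T$ be the set of invertible row stochastic matrices. A matrix $T$ is *diagonally dominant* if $T_{ii}>T_{ij}$ for all $j\ne i$.

The clean class-posterior $p=p(Y|X)$ is a random point of $\Delta$ with law $\mu$. The noisy label $\widetilde Y$ has posterior $\tilde p=T^\top p$ for an unknown $T\in\mathcal T$. The *hull* of $\mu$ is
$$C=\operatorname{Conv}(\operatorname{supp}\mu).$$
**Throughout, we assume that $C$ spans $\mathbb R^K$.** Anchor points in the support give $C=\Delta$. Interiors are taken relative to $\Delta$, so $\operatorname{int}\Delta=\Delta$. The law is *exchangeable* if it is invariant under permutations of the classes.

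### 2.2 Total Variation Regularization

An *exact fit* is a pair $(\widehat T,\hat p)$, where $\widehat T\in\mathcal T$ and $\hat p(X)\in\Delta$ satisfy $\widehat T^\top\hat p=\tilde p$ almost surely. The population criterion of Zhang et al. (2021) maximizes
$$R(\hat p)=\tfrac12\,\mathbb E\|\hat p(X)-\hat p(X')\|_1$$
over exact fits. A prime on a random variable denotes an independent copy. We write $R_\star=R(p)>0$.

**Definition 1 (Recovery).** A regularizer *recovers* $\mu$ if, for every $T\in\mathcal T$, its maximizers over exact fits are precisely the relabelings of $(T,p)$.

The law $\mu$ may be an empirical law. The definition therefore also covers a finite sample on which the noisy posterior is fitted exactly.

## 3. Motivation

### 3.1 Exact Fits as Enclosing Simplices

Call $a\in\mathbb R^K$ a *test* if $\langle a,q\rangle\ge0$ for all $q\in C$. Call a matrix $A$ *admissible* if it is invertible and its rows $a^1,\dots,a^K$ are tests that sum to $\mathbf 1$. Equivalently, $A^{-1}\Delta$ is a simplex that contains $C$ and lies in the affine hull of $\Delta$.

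Every exact fit has the form $\hat p=Ap$ with $A=\widehat T^{-\top}T^\top$ admissible. Conversely, let $A$ be admissible and take the symmetric noise $T=(1-t)\mathbf 1u^\top+tI$. Then
$$\widehat T=A^{-\top}T=(1-t)\mathbf 1u^\top+tA^{-\top}$$
belongs to $\mathcal T$ for small $t>0$. Hence recovery is equivalent to
$$R(Ap)<R(p)\quad\text{for every admissible $A$ that is not a permutation matrix.}\tag{1}$$
In particular, restricting the true $T$ to be diagonally dominant does not change Definition 1.

If $C=\Delta$, tests have nonnegative entries and $A$ is a contraction. Otherwise some tests have negative entries.

### 3.2 The Gini Zonoid

Let $d=p-p'$, with positive and negative parts $d_+$ and $d_-$. They have disjoint supports, and each has total mass $\frac12\|p-p'\|_1$.

**Definition 2 (Gini zonoid).** The Gini zonoid of $\mu$ and its center are
$$Z=\Big\{\tfrac1{R_\star}\,\mathbb E[(1-\tau)d_++\tau d_-]\;:\;\tau=\tau(p,p')\in[0,1]\text{ measurable}\Big\},\qquad s=\frac{\mathbb E\,d_+}{R_\star}.$$

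As a normalized average of the segments $[d_+,d_-]$, the set $Z$ is a compact convex subset of $\Delta$. The number $s_i$ is the share of the total variation contributed by class $i$.

Let $G(a)=\frac12\mathbb E|\langle a,d\rangle|$, which is half the Gini mean difference of $\langle a,p\rangle$. Optimizing $\tau$ pointwise and using $\mathbb E d_+=\mathbb E d_-$ gives
$$m(a):=\min_{z\in Z}\langle a,z\rangle=\frac{\mathbb E\min\{\langle a,d_+\rangle,\langle a,d_-\rangle\}}{R_\star}=\langle a,s\rangle-\frac{G(a)}{R_\star},\tag{2}$$
$$\max_{z\in Z}\langle a,z\rangle=\langle a,s\rangle+\frac{G(a)}{R_\star}.\tag{3}$$
Thus the $i$-th coordinate ranges over exactly $[0,2s_i]$ on $Z$. In particular, $m(e_i)=0$, so $Z$ touches every facet of $\Delta$.

If $W=\langle a,p\rangle$ lies in an interval of length $\ell$, then
$$G(a)=\int\mathbb P(W\le t)\,\mathbb P(W>t)\,dt\le\ell/4.\tag{4}$$

### 3.3 From Contraction to an Identity

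**Theorem 1 (Gap identity).** If the rows $a^1,\dots,a^K$ of $A$ are tests that sum to $\mathbf 1$, then
$$R(Ap)=R_\star\Big(1-\sum_{i=1}^K m(a^i)\Big).$$

*Proof.* We have $R(Ap)=\sum_iG(a^i)$. Sum (2) over the rows and use $\langle\mathbf 1,s\rangle=1$. ∎

A competitor can therefore beat the truth only if one of its facets cuts into $Z$. The data need to surround $Z$, which can be far from every vertex of $\Delta$.

## 4. Main Results

The proofs for this section are in Appendix A.

### 4.1 The Exact Condition

**Theorem 2 (Characterization).** TV regularization recovers $\mu$ if and only if both of the following hold:

- **(Z1)** $Z\subseteq C$.
- **(Z2)** $\Delta$ is the only $(K-1)$-simplex that contains $C$ and all of whose facets meet $Z$.

Both hold whenever $Z\subseteq\operatorname{int}C$.

The anchor-point guarantee is the special case $C=\Delta$.

Recovery carries over to training on noisy labels. Let $L$ be the expected cross-entropy of $\widehat T^\top\hat p$. Let $\widetilde L$ and $\widetilde R$ be the empirical versions of $L$ and $R$ on $N$ examples.

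**Corollary 1 (Consistency).** Let $(\widehat T_N,\hat p_N)$ minimize $\widetilde L-\gamma_N\widetilde R$ over a model that contains $(T,p)$. Assume that $0<\gamma_N\to0$ and that, uniformly over the model, $|\widetilde L-L|=o_P(\gamma_N)$ and $|\widetilde R-R|=o_P(1)$.

If (Z1) and (Z2) hold, then $\widehat T_N\to T$ and $\mathbb E_X\|\hat p_N-p\|_1\to0$ in probability, up to relabeling. If instead the model contains an exact fit with $R>R_\star$, then $\widehat T_N$ is inconsistent.

### 4.2 Optimal Thresholds for Capped Posteriors

For $\rho\in(0,1]^K$, let
$$B(\rho)=\{q\in\Delta:q_i\le\rho_i\text{ for all }i\}.$$
Call $\mu$ *capped* if $C=B(\rho)$ for some $\rho$, which the learner need not know. Such a law arises from one with full support when the confident instances are discarded, in the spirit of the anchor-free experiments of Xia et al. (2019). If $C=B(\bar\rho\mathbf 1)$, we say that $\mu$ *has cap* $\bar\rho$.

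**Theorem 3 (Optimal thresholds).**

**(a)** TV regularization recovers $\mu$ if $C\supseteq B(\rho)$, where $\rho_i>2s_i$ for every $i$ with $\rho_i<1$. In particular, it recovers every capped law with $R_\star>1/2$. It recovers an exchangeable law with cap $\bar\rho$ if and only if $\bar\rho>2/K$.

**(b)** For every $r<1/2$, no estimator of $T$ is consistent on all capped laws with $R_\star>r$. No estimator is consistent on all exchangeable laws with cap $2/K$. Both statements hold even if $T$ is known to be diagonally dominant and is sought only up to relabeling.

The condition $R_\star>1/2$ requires neither symmetry nor class balance. For example, it holds if every class has posterior zero on more than half of the instances, because $\mathbb E(p_i-p_i')_+\ge\mathbb P(p_i=0)\,\mathbb Ep_i$.

### 4.3 A Lower Bound for Other Divergences

Let $f$ be convex on $(0,\infty)$ with $f(1)=0$. Define $D_f(q,q')=\sum_iq_i'f(q_i/q_i')$, with the usual limits at zero, and put
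$$R_f(\hat p)=\mathbb E\,D_f(\hat p(X),\hat p(X')).$$
Since $X$ and $X'$ can be swapped, $R_f=R_F$ for the symmetrization $F(t)=\frac12\big(f(t)+tf(1/t)\big)$.

**Theorem 4 (Only total variation is optimal).** The regularizer $R_f$ recovers every exchangeable law with cap greater than $2/K$ if and only if $F(t)=c|t-1|$ for some $c>0$.

Moreover, suppose that $F$ is differentiable at $1$ and that $F(t)<F(0)<\infty$ for some $t>1$. Then, for all large $K$, $R_f$ fails to recover some exchangeable law with cap $t/K$.

For the squared Hellinger distance, $F(t)=(\sqrt t-1)^2$, so every $t\in(1,4)$ qualifies. It therefore needs asymptotically at least twice the confidence that TV needs.

### 4.4 Assumptions on the Hull Alone

Anchor points and sufficient scattering constrain only $C$, whereas $Z$ also depends on how $\mu$ distributes its mass. To describe the best possible guarantees based on $C$, consider the *permutohedron*
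$$\Pi=\binom K2^{-1}\sum_{i<j}[e_i,e_j].$$
The vertices of this Minkowski sum are the permutations of $(0,1,\dots,K-1)/\binom K2$ (Ziegler, 1995).

Say that TV regularization *fails locally* on $\mu$ if, for every $T\in\mathcal T$ with positive entries, there are exact fits with $R>R_\star$ and $\widehat T$ arbitrarily close to $T$. This includes arbitrarily mild noise.

**Theorem 5 (Critical hulls).** Let $C\subseteq\Delta$ be compact, convex and spanning. In (a) and (b), assume that $C$ is invariant under permutations.

**(a)** If $\Pi\subseteq\operatorname{int}C$, TV regularization recovers every exchangeable law with hull $C$.

**(b)** If $\Pi\not\subseteq C$, it fails locally on some exchangeable law with hull $C$.

**(c)** If $C\ne\Delta$, it fails locally on some law with hull $C$.

## 5. Related Work

For two classes, Blanchard et al. (2016) showed that the mutually irreducible decomposition of contaminated distributions uniquely maximizes their total variation separation. Zhang et al. (2021) introduced the multiclass pairwise regularizer studied here.

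The guarantee of Li et al. (2021) builds on minimum-volume factorization (Fu et al., 2015; Lin et al., 2015), whose robustness was proved by Barbarino et al. (2025). The sufficiently scattered condition asks that $C$ contain the ball inscribed in $\Delta$, together with a tie-breaking condition. Theorem 2 has the same two-part form, but uses a set adapted to $\mu$ and is also necessary.

The closest result in form is due to Dorrell et al. (2026). They characterize source recovery by norm-regularized nonnegative autoencoders through containment of a data-dependent ellipsoid. Their objective is quadratic and does not cover TV.

Other approaches use different information. Abdolali and Gillis (2021) go beyond sufficient scattering by finding the facets that carry the most data points, whereas our conditions allow zero mass on every facet. Zhu et al. (2021) assume that nearby instances share a true label. De Juan et al. (2026) prove finite-sample bounds, with a bias term that persists when the posteriors stay away from the vertices.

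Several of our tools are classical. Koshevoy and Mosler (1997) connect Gini indices with zonoids. Touching facets are the usual certificate in optimal containment problems (Brandenberg and König, 2013). The reflection behind Theorem 3(b) extends a three-component example of non-unique factorization (Laurberg et al., 2008).

## 6. Examples

Volume minimization selects the exact fit with the smallest $|\det\widehat T|=|\det T|/|\det A|$. To compare the two criteria, we use the following perturbation, defined for a test $a$:
$$A_t=I+t\big(e_1a^\top-\operatorname{diag}(a)\big).\tag{5}$$
Its rows are $(1-ta_1)e_1+ta$ and $(1-ta_k)e_k$ for $k\ge2$. It is therefore admissible for small $t>0$. If $T$ has positive entries, then $A_t^{-\top}T\in\mathcal T$ for small $t$, which gives exact fits converging to $T$.

### 6.1 Twin Classes: TV Succeeds and Volume Minimization Fails

Let $K=2n\ge6$ and $0<\eta<1/(K-1)$. Put
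$$C=\{q\in\Delta:|q_{2j-1}-q_{2j}|\le\eta\text{ for }j=1,\dots,n\}.$$
With probability $0.9$, draw $p$ uniformly from the $n$ points $(e_{2j-1}+e_{2j})/2$. Otherwise draw it uniformly from the vertices of $C$. The classes are balanced, and no instance separates two twins by more than $\eta$.

**Total variation.** We have $R_\star\ge0.81(1-1/n)>1/2$, and $s=u$ by symmetry. By (3) and (4), every $z\in Z$ satisfies
$$|z_{2j-1}-z_{2j}|\le\frac{\eta}{2R_\star}<\eta.$$
So $Z\subseteq\operatorname{int}C$, and TV regularization recovers this law however small $\eta$ is.

**Volume.** The vector $a=\eta\mathbf 1+e_1-e_2$ is a test. For small $t>0$,
$$\det A_t=\prod_{k\ge2}(1-ta_k)=1+t\big(1-(K-1)\eta\big)+O(t^2)>1.$$
Hence no $T$ with positive entries is even a local minimizer of the volume.

### 6.2 A Ring of Classes: Few Distinct Posteriors Suffice

Let $K\ge13$ be prime. Join $i,j\in\mathbb Z_K$ if $i-j\in\{\pm1,\pm3\}$, and let $p=(e_i+e_j)/2$ for a uniformly random edge. There are $2K$ distinct posteriors, and each is a fair coin between two classes. They span $\mathbb R^K$ because the graph contains an odd cycle through all vertices.

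**Total variation.** Every test $a$ is a nonnegative combination of finitely many of its layers
$$\mathbf 1_{\{a>\theta\}}-\mathbf 1_{\{a<-\theta\}},\qquad\theta>0.$$
A layer has the form $b=\mathbf 1_J-\mathbf 1_S$, where $J$ is disjoint from $S$ and contains all neighbors of $S$. If $S=\emptyset$, then $m(b)\ge0$.

Suppose $S\ne\emptyset$. The Cauchy–Davenport inequality, $|S+D|\ge\min\{K,|S|+|D|-1\}$ for nonempty subsets of $\mathbb Z_K$, gives $\kappa:=|J|-|S|\ge3$. The variable $W=\langle b,p\rangle\in[0,1]$ has mean $\kappa/K$. Since $\min(W,W')\ge WW'$,
$$G(b)=\mathbb EW-\mathbb E\min(W,W')\le\kappa/K-\kappa^2/K^2.$$
Also $R_\star s_i=1/K-2/K^2$. By (2), $R_\star m(b)\ge\kappa(\kappa-2)/K^2>0$.

As $m$ is superadditive and positively homogeneous, $m(a)>0$ for every test with a negative entry. Now let $a\ge0$ have two positive entries $k$ and $l$. Some edge contains $k$ but not $l$, and another contains $l$ but not $k$, so (2) again gives $m(a)>0$. Only multiples of the $e_i$ have $m=0$, and Theorem 1 yields (1).

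**Scattering.** Containment of the inscribed ball would require $\|a\|_2\le\langle a,\mathbf 1\rangle$ for every test. Take $S=\{0,2,\dots,K-7\}$ and let $J$ be its set of neighbors. The test $\mathbf 1_J-\mathbf 1_S$ has sum $3$ and norm $\sqrt{K-2}$. The requirement fails by a factor of order $\sqrt K$.

### 6.3 Volume Minimization Succeeds and TV Fails

Let $C=\{q\in\Delta:\|q\|_2\le r\}$, where
$$\frac1{K-1}<r^2<\frac{2(2K-1)}{3K(K-1)}.$$
Lin et al. (2015) proved that, for $1/\sqrt{K-1}<r\le1$, the unique minimum-volume simplex enclosing this set is $\Delta$. The upper limit above is the squared norm of a vertex of $\Pi$. By Theorem 5(b), TV regularization fails locally on some exchangeable law with this hull.

## 7. Conclusion

What TV regularization needs in place of anchor points is that the clean posteriors surround their own Gini zonoid. For capped posteriors, this gives two thresholds that no method can improve, and the threshold $2/K$ singles out TV among $f$-divergences.

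Our results concern global optima and give no convergence rates. The necessity in Theorem 2 refers to recovery for all $T$. For one fixed $T$, the constraint $\widehat T\ge0$ may exclude some competitors.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

**Lemma 1.** If $Z\not\subseteq C$, then some admissible $A$ has $R(Ap)>R_\star$.

*Proof.* Separate a point of $Z$ from $C$. Affine functions on $\Delta$ are restrictions of linear functions, so we obtain a test $a$ with $m(a)<0$. Some entry of $a$ is positive, since otherwise $a$ would vanish on the spanning set $C$. After scaling and relabeling, $a_1=\max_ka_k=1$.

Let $A_0$ have rows $a$ and $(1-a_k)e_k$ for $k\ge2$. These are tests that sum to $\mathbf 1$, so Theorem 1 gives
$$R(A_0p)=R_\star(1-m(a))>R_\star.$$
The matrix $(1-\varepsilon)A_0+\varepsilon I$ is invertible for all but finitely many $\varepsilon$. For small $\varepsilon>0$, it is admissible and keeps the strict inequality. ∎

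**Lemma 2.** If $Z\subseteq\operatorname{int}C$, then every test $a$ with $m(a)=0$ is a nonnegative multiple of some $e_k$.

*Proof.* Choose $z\in Z$ with $\langle a,z\rangle=0$. For small $\varepsilon>0$, all the points $(1-\varepsilon)z+\varepsilon e_k$ belong to $C$. Hence $a\ge0$.

Suppose $a_k,a_l>0$ with $k\ne l$. Then $z_k=z_l=0$. Write $(1-\varepsilon)z+\varepsilon e_k$ as a convex combination of points of $\operatorname{supp}\mu$. One of them, $q$, has $q_k>0=q_l$. Likewise, some $q'\in\operatorname{supp}\mu$ has $q'_l>0=q'_k$.

With positive probability, $(p,p')$ is close enough to $(q,q')$ that $d_k>0>d_l$. The minimum inside the expectation in (2) is positive on this event and nonnegative everywhere. Thus $m(a)>0$, a contradiction. ∎

By Lemma 1 and (1), condition (Z1) is necessary. Now assume (Z1) and let $A$ be admissible. Each row satisfies $m(a^i)\ge0$, with equality exactly when the $i$-th facet of $A^{-1}\Delta$ meets $Z$. By Theorem 1, $R(Ap)\le R_\star$, with equality exactly when all facets meet $Z$. Since $A^{-1}\Delta=\Delta$ precisely for permutation matrices, (1) is equivalent to (Z2).

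Finally, suppose $Z\subseteq\operatorname{int}C$ and equality holds. By Lemma 2, each row of $A$ has at most one nonzero entry. An invertible matrix of this form with unit column sums is a permutation matrix. ∎

### A.2 Proof of Corollary 1

Let $(\bar T,\bar p)$ be any exact fit in the model. Comparing its empirical objective with that of the minimizer gives
$$\mathbb E_X D_{\mathrm{KL}}\big(\tilde p\,\|\,\widehat T_N^\top\hat p_N\big)+\gamma_N\big(R(\bar p)-R(\hat p_N)\big)\le o_P(\gamma_N).$$
Since $0\le R\le1$, this and Pinsker's inequality yield
$$\mathbb E_X\|\widehat T_N^\top\hat p_N-\tilde p\|_1=o_P(1),\qquad R(\hat p_N)\ge R(\bar p)-o_P(1).\tag{6}$$

Every subsequence has a further subsequence along which these errors vanish almost surely. Fix such a realization and let $T_\infty$ be a limit point of $\widehat T_N$. By (6), $\tilde p$ lies almost surely in the convex hull of the rows of $T_\infty$. The support of $\tilde p$ spans $\mathbb R^K$, so $T_\infty$ is invertible.

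Along the corresponding subsequence, $\hat p_N\to p_\infty=T_\infty^{-\top}\tilde p$ in $L^1$. As $R$ is continuous in $L^1$, the pair $(T_\infty,p_\infty)$ is an exact fit with $R(p_\infty)\ge R(\bar p)$.

Under (Z1) and (Z2), take $\bar p=p$. Theorem 2 shows that every such limit is a relabeling of $(T,p)$. If instead $R(\bar p)>R_\star$, then no such limit is. ∎

### A.3 Proof of Theorem 3

**(a)** Every $z\in Z$ has $z_i\le2s_i$. So $Z$ lies in
$$\{q\in\Delta:q_i<\rho_i\text{ whenever }\rho_i<1\},$$
which is open in $\Delta$ and contained in $C$. Theorem 2 applies.

If $C=B(\rho)$ and $R_\star>1/2$, then (4) gives $2s_i=2G(e_i)/R_\star\le\rho_i/(2R_\star)<\rho_i$.

If $\mu$ is exchangeable, then $s=u$, so any cap above $2/K$ suffices. For the converse, write the cap as $t/K$. Spanning forces $t>1$. The linear map defined on $\Delta$ by
$$M_tq=\frac{tu-q}{t-1}\tag{7}$$
is admissible. It has the negative eigenvalue $-1/(t-1)$ with multiplicity $K-1$, so it is not a permutation when $K\ge3$. Finally, $R(M_tp)=R_\star/(t-1)\ge R_\star$ when $t\le2$.

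**(b)** Let $\rho\in(0,1]^K$ satisfy $\sum_i\rho_i=2$. The set $B(\rho)$ contains a neighborhood of $\rho/2$, so it spans $\mathbb R^K$. The reflection $q\mapsto\rho-q$ maps $B(\rho)$ onto itself and preserves pairwise distances.

With indices modulo $K$, put $v_i=e_i-e_{i+1}$ and $\bar v=\frac12\sum_i\rho_iv_i$. Define two matrices by their rows:
$$T_i^{\pm}=u\pm\frac{v_i-\bar v}{2K}.$$
Each coordinate $\bar v_k=(\rho_k-\rho_{k-1})/2$ has absolute value below $1/2$. Hence both matrices are row stochastic with positive entries. They are invertible because the $v_i$ are affinely independent.

Row $i$ of $T^+$ has its unique maximum in column $i$, and row $i$ of $T^-$ has its unique maximum in column $i+1$. So $T^+$ is diagonally dominant, and $T^-$ becomes so after a cyclic relabeling of the true classes.

For every $q\in\Delta$,
$$(T^-)^\top(\rho-q)=u+\frac{\sum_iq_iv_i-\bar v}{2K}=(T^+)^\top q.$$
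Let $X$ have any law with hull $B(\rho)$. The problem with posterior $X$ and noise $T^+$, and the problem with posterior $\rho-X$ and noise $T^-$, give the same law of $(X,\widetilde Y)$.

The two noise matrices are not relabelings of each other. Indeed, the matrix $\rho\mathbf 1^\top-I$ that relates them has a negative diagonal entry. So no estimator is consistent for both problems.

For the exchangeable claim, take $\rho=2u$ and let $X$ be uniform on $B(\rho)$. For the other claim, take $\rho=(1,\frac1{K-1},\dots,\frac1{K-1})$. Give mass $(1-\varepsilon)/2$ to each of $e_1$ and $\rho-e_1$, and spread the remainder uniformly on $B(\rho)$. The two atoms have disjoint supports, so both problems have $R_\star\ge(1-\varepsilon)^2/2$. This exceeds $r$ for small $\varepsilon$. ∎

### A.4 Proof of Theorem 4

If $F(t)=c|t-1|$ with $c>0$, then $R_f=2cR$ and Theorem 3 applies.

For the converse, note that $F$ is convex, $F(1)=0$ and $F(t)=tF(1/t)$. A supporting line of $f$ at $1$ shows that $F\ge0$. The equivalence (1) holds for $R_F$ by the same argument as for $R$.

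First suppose $F(0)=\infty$. Take the uniform law on the vertices of $B(tu)$, for any $t\in(2,K]$. Its first coordinate takes each of the values $0$ and $t/K$ with positive probability. Hence $R_F(p)=R_F(M_tp)=\infty$, and recovery fails.

From now on, let $F(0)<\infty$. Then $F$ is continuous on $[0,\infty)$. Also $F(t)\le F(0)|t-1|$, so $D_F$ is bounded.

**Lemma 3.** Let $1<t\le K$, and suppose that $R_F$ recovers every exchangeable law with cap $t/K$. Then every $\xi\in[0,t]^K$ with $\sum_i\xi_i=K$ satisfies
$$\sum_iF\Big(\frac{t-\xi_i}{t-1}\Big)\le\sum_iF(\xi_i).\tag{8}$$

*Proof.* Let $p$ be a uniformly random permutation of $\xi/K$ with probability $\varepsilon$, uniform on $B(tu)$ with probability $\varepsilon^2$, and equal to $u$ otherwise. This law is exchangeable and has cap $t/K$. The map (7) fixes $u$, and $D_F$ is symmetric and bounded. Therefore
$$R_F(M_tp)-R_F(p)=\frac{2\varepsilon}K\sum_i\Big[F\Big(\frac{t-\xi_i}{t-1}\Big)-F(\xi_i)\Big]+O(\varepsilon^2).$$
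The left side is negative by (1). Divide by $\varepsilon$ and let $\varepsilon\to0$. ∎

Assume recovery for every cap above $2/K$. For $x\in(0,1]$, put $H(x)=F(1-x)-F(1+x)$. Apply (8) to
$$\xi=(1+x,\;1-x/2,\;1-x/2,\;1,\dots,1)$$
and let $t\downarrow2$. This gives $H(x)\le2H(x/2)$, and hence $H(1)\le2^nH(2^{-n})$ for all $n$.

By convexity, $h(x)=F(1-x)/x$ is nondecreasing on $(0,1]$. It is also nonnegative, so it has a finite limit at $0$. The symmetry of $F$ gives $F(1+x)=x\,h\big(x/(1+x)\big)$. Thus
$$\frac{H(x)}x=h(x)-h\Big(\frac x{1+x}\Big)\longrightarrow0\qquad(x\downarrow0).$$
It follows that $H(1)=h(1)-h(1/2)\le0$, that is,
$$F(1/2)\ge\tfrac12\big(F(0)+F(1)\big).$$
A convex function with this property is affine on $[0,1]$. By symmetry, $F(t)=F(0)|t-1|$ for all $t\ge0$. The zero regularizer recovers nothing, so $F(0)>0$.

For the last claim, take $\xi_1=t$ and $\xi_i=1-\frac{t-1}{K-1}$ for $i\ge2$. Then (8) reads
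$$F(0)+(K-1)F\Big(1+\frac1{K-1}\Big)\le F(t)+(K-1)F\Big(1-\frac{t-1}{K-1}\Big).$$
Since $F$ is differentiable at its minimizer $1$, both terms with the factor $K-1$ vanish as $K\to\infty$. If $F(t)<F(0)$, the inequality is false for all large $K$. ∎

### A.5 Proof of Theorem 5

By the definition of $\Pi$,
$$\min_{z\in\Pi}\langle a,z\rangle=\frac1{K(K-1)}\sum_{i\ne j}\min(a_i,a_j).\tag{9}$$

**(a)** Put $w_{ij}=(d_+)_i(d_-)_j/\|d_+\|_1$, with $w=0$ if $d=0$. This matrix has zero diagonal, row sums $d_+$ and column sums $d_-$. Hence, for every $a\in\mathbb R^K$,
$$\min\{\langle a,d_+\rangle,\langle a,d_-\rangle\}\ge\sum_{i\ne j}w_{ij}\min(a_i,a_j).$$
Exchangeability gives $\mathbb Ew_{ij}=R_\star/(K(K-1))$ for $i\ne j$. By (2) and (9), $m(a)\ge\min_{z\in\Pi}\langle a,z\rangle$ for all $a$. Therefore $Z\subseteq\Pi$, and Theorem 2 applies.

**(b) and (c).** We first choose a test $a$ and a random pair $(i,j)$ of distinct classes such that
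$$\beta:=-\mathbb E\min(a_i,a_j)>0.$$

- In (b), separate a point of $\Pi$ from $C$, take the pair uniformly at random, and use (9).
- In (c), separate a vertex $e_j\notin C$ from $C$, so that $a_j<0$, and fix any $i\ne j$.

Next choose $c\in C$ and $\delta>0$ such that $c+\delta(e_k-e_l)\in C$ for all $k,l$. This is possible because $C$ spans. In (b), averaging over permutations lets us take $c=u$.

Let $p$ equal $c+\delta(e_i-e_j)$ with probability $\varepsilon$, be uniform on $C$ with probability $\varepsilon^2$, and equal $c$ otherwise. Its hull is $C$, and in (b) its law is exchangeable.

Relabel so that $a_1=\max_ka_k$, and use $A_t$ from (5) with $t>0$ small. Its first row is $b=(1,ta_2,\dots,ta_K)$, and its other rows have $m=0$. By Theorem 1 and (2),
$$R(A_tp)-R_\star=-\mathbb E\min\{\langle b,d_+\rangle,\langle b,d_-\rangle\}.$$

At least one of $d_+$ and $d_-$ has first coordinate zero, so the minimum has absolute value at most $t\|a\|_\infty$. It is zero when $d=0$. When $d=\pm\delta(e_i-e_j)$ and $ta_1\le1$, it equals $t\delta\min(a_i,a_j)$. Consequently,
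$$R(A_tp)-R_\star=t\big(2\varepsilon\delta\beta+O(\varepsilon^2)\big),$$
uniformly in small $t$.

Fix $\varepsilon$ so that the bracket is positive. For every $T\in\mathcal T$ with positive entries, the pairs $(A_t^{-\top}T,A_tp)$ are then exact fits with $R>R_\star$ for all small $t>0$, and $A_t^{-\top}T\to T$. ∎
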